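\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\def\Cc{{\mathscr C}}
\def\Rb{{\mathbb R}}
\def\floorbeta{{\lfloor \beta \rfloor}}
\def\wh{\widehat}

\begin{document}

\begin{frontmatter}

\title{A short proof of the trade-off between bias and mean absolute deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonparametric estimator usually pays for a small bias with a large stochastic error. For pointwise estimation of a $\beta$-H\"older function in Gaussian white noise, Derumigny and Schmidt-Hieber proved that a worst-case bias $\lesssim \psi_n:=n^{-\beta/(2\beta+1)}$ forces a worst-case mean absolute deviation $\gtrsim \psi_n.$ We give a simpler proof, which treats centering at the mean and at the median simultaneously. It applies the triangle inequality once, on the event that a centered Gaussian variable is non-negative, and involves no distance between probability measures. A telescoping sum then improves the dependence on the constant in the bias bound from exponential to polynomial, with the optimal exponent for large constants.
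\end{abstract}

\end{frontmatter}

\section{Motivation}

Can an estimator with bias of the order of the minimax rate have a negligible stochastic error? For the estimation of a function value in Gaussian white noise, Theorem 4.1 of \cite{DSHmad} says that it cannot, even if the stochastic error is measured by the mean absolute deviation (MAD) instead of the larger standard deviation. Subtracting the bias from the minimax risk proves this only if the constant in the bias bound is small. The point of the theorem is that the constant may be arbitrary.

The purpose of this note is to prove that theorem with as few tools as possible. We view the MAD as the absolute risk of the estimator for estimating \emph{its own center}. The most elementary form of the classical two-point argument applies to this risk, and the bias bound is needed only to keep two centers apart. The one result that we use without proof is Girsanov's formula.

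\section{Summary of previous work on the bias-MAD trade-off}

For functionals in Gaussian white noise, the trade-off between bias and variance goes back to \cite{Low}. \cite{DSHvar} treat a range of models by means of inequalities that bound a difference of expectations in terms of variances. These results do not cover the MAD, which can be much smaller than the standard deviation.

The only earlier proof for the MAD that we know of is that of \cite{DSHmad}. It rests on their Lemma 3.1, which states that for probability measures $P,Q$ with densities $p,q,$ a random variable $X$ and real numbers $u,v,$
\begin{align}
    E_P|X-u| \vee E_Q|X-v| \geq \frac15 \Big(\int \sqrt{pq}\Big)^2 |u-v|.
    \label{eq.old}
\end{align}
To obtain \eqref{eq.old}, the triangle inequality is integrated against $\sqrt{pq}.$ Two applications of the Cauchy-Schwarz inequality then create the mixed terms $E_Q|X-u|$ and $E_P|X-v|.$ Eliminating them leads to a quadratic inequality, whose root has to be estimated. The theorem is deduced from \eqref{eq.old} by means of the formula for the Hellinger affinity $\int\sqrt{pq}$ in the white noise model, itself a consequence of Girsanov's formula, and a case distinction among three regression functions. Of that proof we keep only the standard choice of a rescaled kernel as regression function.

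The tool that replaces the other steps is classical. The two-point method is due to \cite{LeCam}, and its version with a threshold on the likelihood ratio is presented for testing errors in Chapter 2 of \cite{Tsybakov}. Related two-point bounds are the constrained risk inequalities of \cite{BrownLow} and \cite{DuchiRuan}. What we add is the observation that the threshold version, applied to the center of the estimator, already yields the whole theorem.

\section{Lower bounds for the MAD via the likelihood ratio}

Wherever the likelihood ratio is bounded from below, two deviations taken under different measures can be added pointwise. Expectations of non-negative variables are allowed to be infinite.

\begin{lemma}\label{lem.main}
Let $P,Q$ be probability measures such that $Q$ has density $L$ with respect to $P.$ For every random variable $X,$ all $u,v\in\Rb$ and all $0<\lambda\leq 1,$
\begin{align*}
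    E_P|X-u|+E_Q|X-v| \geq \lambda\, P(L\geq \lambda)\, |u-v|.
\end{align*}
\end{lemma}

\begin{proof}
The left hand side is the $P$-expectation of $|X-u|+L|X-v|.$ This variable is non-negative, and on $\{L\geq\lambda\}$ it is at least $\lambda(|X-u|+|X-v|)\geq\lambda|u-v|.$
\end{proof}

Thus, it is enough to know a median of the likelihood ratio. In a Gaussian shift model, the median can be read off by symmetry.

\section{Application to pointwise estimation in Gaussian white noise}

Let $P_f$ be the law of the process $Y=(Y_x)_{x\in[0,1]}$ given by
\begin{align}
    dY_x=f(x)\,dx+n^{-1/2}\,dW_x,
    \label{eq.model}
\end{align}
with $f\in L^2([0,1])$ and $W$ a standard Brownian motion, and write $E_f$ for the corresponding expectation. The quantity to be estimated is $f(x_0)$ for a given $x_0\in[0,1].$ Girsanov's formula states that for $f,g\in L^2([0,1]),$ we have $P_g\ll P_f$ and, with $Y$ as in \eqref{eq.model},
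\begin{align}
    \frac{dP_g}{dP_f}(Y)=\exp\Big(\sqrt n\int_0^1 (g-f)\,dW-\frac n2\|g-f\|_2^2\Big).
    \label{eq.girsanov}
\end{align}

The parameter space is the same as in \cite{DSHmad}. Fix $\beta,R>0,$ let $\floorbeta$ be the integer with $\beta-1\leq\floorbeta<\beta,$ and for an interval $D$ put
\begin{align*}
    \|f\|_{\Cc^\beta(D)}:=\sum_{\ell=0}^{\floorbeta}\sup_{x\in D}|f^{(\ell)}(x)|
    +\sup_{x,y\in D,\ x\neq y}\frac{|f^{(\floorbeta)}(x)-f^{(\floorbeta)}(y)|}{|x-y|^{\beta-\floorbeta}}.
\end{align*}
The H\"older ball is $\Cc^\beta(R):=\{f:\|f\|_{\Cc^\beta([0,1])}\leq R\}.$ To have explicit constants, take $K(x):=e^{-\pi x^2/2}.$ Each derivative of $K$ is bounded, so that $\|K\|_{\Cc^\beta(\Rb)}<\infty,$ and $K(0)=\int_\Rb K^2=1.$ Set
\begin{align*}
    V:=R/\|K\|_{\Cc^\beta(\Rb)}, \qquad \kappa:=16\,(2/V)^{1/\beta}.
\end{align*}

\begin{thm}\label{thm.main}
Let $C>0$ and $n\geq N:=C(2/V)^{2+1/\beta}.$ Let $\wh f(x_0)$ be any estimator in model \eqref{eq.model} and let $m:\Cc^\beta(R)\to\Rb$ be any map such that
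\begin{align}
    \sup_{f\in\Cc^\beta(R)}|m(f)-f(x_0)|\leq B:=\Big(\frac Cn\Big)^{\beta/(2\beta+1)}.
    \label{eq.bias}
\end{align}
Then
\begin{align*}
    M:=\sup_{f\in\Cc^\beta(R)}E_f\big|\wh f(x_0)-m(f)\big|
    \geq \frac12\, e^{-\kappa C/2}\Big(\frac Cn\Big)^{\beta/(2\beta+1)}.
\end{align*}
\end{thm}

If $m(f)$ is the mean of $\wh f(x_0)$ under $P_f,$ then \eqref{eq.bias} bounds the bias and $M$ is the worst-case MAD about the mean. If $m(f)$ is any median, then \eqref{eq.bias} bounds the median bias and $M$ is the worst-case MAD about the median. These two choices give both assertions of Theorem 4.1 in \cite{DSHmad}, for all $\beta,R,C>0$ and $x_0\in[0,1],$ with $c=\frac12e^{-\kappa C/2}C^{\beta/(2\beta+1)}.$

\begin{proof}[Proof of Theorem \ref{thm.main}]
The stochastic integral in \eqref{eq.girsanov} is centered Gaussian, hence non-negative with probability at least $1/2.$ Lemma \ref{lem.main} with $\lambda=e^{-n\|g-f\|_2^2/2}$ therefore gives
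\begin{align}
    M\geq \frac14\, e^{-n\|g-f\|_2^2/2}\,|m(g)-m(f)|
    \quad\text{for all } f,g\in\Cc^\beta(R).
    \label{eq.key}
\end{align}

Let $h:=(2B/V)^{1/\beta},$ which is at most one because $n\geq N,$ and let $\phi(x):=Vh^\beta K((x-x_0)/h).$ Passing from $K$ to $\phi$ multiplies the supremum of the $\ell$-th derivative over $\Rb$ by $Vh^{\beta-\ell}\leq V$ for $\ell\leq\floorbeta,$ and the last term of the H\"older norm by $V.$ Hence $\pm\phi\in\Cc^\beta(R).$ Since $\phi(x_0)=2B,$ condition \eqref{eq.bias} and a change of variables show that
\begin{align}
    m(\phi)-m(-\phi)\geq 2B
    \qquad\text{and}\qquad
    n\|2\phi\|_2^2\leq 16nB^2h=\kappa nB^{2+1/\beta}=\kappa C.
    \label{eq.bump}
\end{align}
Now \eqref{eq.key} with $f=-\phi$ and $g=\phi$ yields $M\geq\frac12e^{-\kappa C/2}B.$
\end{proof}

\section{Further extensions of the bias-MAD trade-off}

The proof is complete at this point. We close with two by-products of the argument.

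The first concerns the constant $c,$ which decays exponentially in $C$ both above and, with a smaller exponent, in \cite{DSHmad}. This loss disappears if one moves from $-\phi$ to $\phi$ in several steps. Subdividing a path of distributions is a known device for variance bounds; see Section 2 of \cite{DSHvar} and, for steps of length $n^{-1/2},$ \cite{Iverson}.

\begin{thm}\label{thm.poly}
Under the assumptions of Theorem \ref{thm.main}, $M\geq B/(4\lceil\sqrt{\kappa C}\,\rceil).$ In particular, if $C\geq1/\kappa,$ then
\begin{align}
    B^{1/\beta}M^2\geq\frac1{64\,\kappa\, n}.
    \label{eq.product}
\end{align}
\end{thm}

\begin{proof}
Put $k:=\lceil\sqrt{\kappa C}\,\rceil$ and $f_j:=(2j/k-1)\phi\in\Cc^\beta(R)$ for $j=0,\ldots,k.$ By \eqref{eq.bump}, $n\|f_j-f_{j-1}\|_2^2\leq\kappa C/k^2\leq1,$ and so \eqref{eq.key} gives
\begin{align*}
    2B\leq\sum_{j=1}^k|m(f_j)-m(f_{j-1})|\leq4\sqrt e\,kM\leq 8kM.
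\end{align*}
If $\kappa C\geq1,$ then $k^2\leq4\kappa C=4\kappa nB^{2+1/\beta},$ and \eqref{eq.product} follows.
\end{proof}

Inequality \eqref{eq.product} is attained up to a constant factor by a standard kernel estimator. By reflection, assume $x_0\leq1/2.$ Choose a polynomial $w$ on $[0,1]$ with $\int_0^1w(t)\,dt=1$ and $\int_0^1t^\ell w(t)\,dt=0$ for $1\leq\ell\leq\floorbeta,$ and let $B$ be so small that $b:=(B/(R\|w\|_1))^{1/\beta}\leq1/2.$ The estimator $b^{-1}\int_{x_0}^{x_0+b}w((x-x_0)/b)\,dY_x$ is Gaussian, so its mean and median agree. By Taylor's formula, its absolute bias is at most $R\|w\|_1b^\beta=B,$ and its variance is $\|w\|_2^2/(nb).$ Hence $B^{1/\beta}M^2\leq(R\|w\|_1)^{1/\beta}\|w\|_2^2/n.$ We make no claim of optimality in the regime $C\to0.$

Second, although we did not need it, the abstract inequality \eqref{eq.old} also follows from the two-point argument, with $1/4$ in place of $1/5.$ Integrating the triangle inequality against $p\wedge q$ gives
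\begin{align*}
    E_P|X-u|+E_Q|X-v|\geq|u-v|\int p\wedge q\geq\frac12\Big(\int\sqrt{pq}\Big)^2|u-v|.
\end{align*}
The last step is Le Cam's inequality $(\int\sqrt{pq})^2\leq\int(p\wedge q)\int(p\vee q)\leq2\int p\wedge q,$ see Chapter 2 of \cite{Tsybakov}.

\end{document}
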